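\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{observation}{Observation}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\SAN}{\mathrm{SAN}}
\newcommand{\Sink}{\mathrm{Sinkhorn}}

\title{Sinkhorn attention rank decay without linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stacking self-attention layers tends to make all token representations equal. For doubly stochastic attention, Lapenna, Fioresi and Gharesifard quantify this rank collapse by a spectral norm bound that is cubic in each layer, and hence doubly exponential in depth. Their argument linearizes the Sinkhorn algorithm at zero and neglects the remainder. In this paper, we give a short and complete proof of their bound. It uses only the fact that the attention matrix is a diagonal rescaling of the entrywise exponential of the logits, together with three elementary estimates. The proof also makes the small-logit hypothesis explicit and uniform in the sequence length $n$, and improves the factor $1/\sqrt n$ in the bound to the optimal order $1/n$.
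\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} updates each token by averaging over the whole sequence, with weights collected in an attention matrix. Repeated averaging can erase the differences between tokens. \citet{dong} study this effect for softmax attention without skip connections or feed-forward layers. They bound the distance of a layer's output from a matrix with equal rows by a multiple of the cube of the same distance at its input, which leads to doubly exponential rank collapse.

\citet{sander} propose to normalize the columns of the attention matrix as well as its rows, using the algorithm of \citet{sinkhorn}. For this architecture, \citet{lapenna} obtain a cubic bound in the spectral norm when the logits are small. Their proof introduces the projection onto the tangent space of the doubly stochastic matrices and estimates it through the Frobenius norm. It then differentiates the normalization steps to identify this projection as the first-order term of the Sinkhorn iterates, and computes a second-order term to support discarding the remainder \citep[Appendices B--E]{lapenna}. The remainder is not bounded for the limit of the iteration. We know of no other proof of their theorem.

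Several recent works treat neighboring questions. \citet{liu} relates the second singular value of a doubly stochastic mixing matrix to the effective depth of a network. \citet{duan} prove stability of Sinkhorn scaling in the Hellinger distance, and \citet{pethick} gives a Frobenius norm Lipschitz bound for a Sinkhorn attention block. Closer to our method, \citet{li} split the softmax of a \emph{diagonal} logits matrix exactly into a rank-one part and a diagonal part, the latter being of order $1/n$ for bounded logits.

In this paper, we use an exact splitting of this kind for Sinkhorn attention with arbitrary logits. The reduction from a network to a single attention matrix, by centering the logits and iterating over layers, is taken from \citet{dong} and \citet{lapenna}. What changes is the estimate of that matrix. We make two contributions:

\begin{enumerate}[leftmargin=*]
\item We prove Theorems 1 and 2 of \citet{lapenna} from three estimates of a few lines each. No derivative is taken and the Sinkhorn iterates are never analyzed.
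\item With no additional argument, we obtain an explicit admissible range for the logits and a constant that is smaller by a factor of order $\sqrt n$. An example shows that both have the optimal order in $n$.
\end{enumerate}

\section{Preliminaries}\label{prelim}

Let $X\in\R^{n\times d}$ hold $n\ge2$ tokens as its rows; for $n=1$ all residuals below vanish. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, $D_u$ for the diagonal matrix with diagonal $u$, and $\one\in\R^n$ for the all-ones vector. The \textit{residual} of $X$ is what remains after subtracting the mean token:
\[
\res(X):=UX,\qquad U:=I-\tfrac1n\one\one^\top .
\]
The matrix $U$ is an orthogonal projection, and $U\one=0$.

By the theorem of \citet{sinkhorn}, for every $S\in\R^{n\times n}$ there is exactly one matrix $P$ such that:
\begin{equation}\label{scaling}
P_{ij}=u_i\,e^{S_{ij}}\,v_j\quad\text{for some } u,v\in\R^n_{>0},
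\qquad P\one=\one,\qquad \one^\top P=\one^\top .
\end{equation}
It is the limit of alternating row and column normalizations of $(e^{S_{ij}})$, and is denoted by $\Sink(S)$. We use this theorem only to define the model. A \textit{self-attention head} is the map:
\[
\SA_h(X):=\Sink(S)\,XW_V+\one b_V^\top,\qquad
S:=\frac{(XW_Q+\one b_Q^\top)(XW_K+\one b_K^\top)^\top}{\sqrt{d_{qk}}},
\]
with $W_Q,W_K\in\R^{d\times d_{qk}}$ and $W_V\in\R^{d\times d_v}$. Its \textit{centered logits} are:
\begin{equation}\label{centered}
A:=USU=\frac{\res(X)\,W_QW_K^\top\,\res(X)^\top}{\sqrt{d_{qk}}}.
\end{equation}
The entries of $S-A$ have the form $f_i+g_j$, and the factors $e^{f_i}$ and $e^{g_j}$ can be absorbed into $u_i$ and $v_j$ in \eqref{scaling}. Hence $\Sink(S)=\Sink(A)$. Since $\|A\|_2\le\|S\|_2$, a smallness assumption on $A$ also covers the same assumption on $S$.

A \textit{self-attention network} with $H$ heads and $L$ layers is the map $\SAN(X):=X^L$, where:
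\begin{equation}\label{network}
X^0:=X,\qquad X^\ell:=\sum_{h=1}^H P_h^\ell X^{\ell-1}W_h^\ell+\one b_\ell^\top .
\end{equation}
Here $P_h^\ell$ is the attention matrix that head $h$ of layer $\ell$ computes from $X^{\ell-1}$, and $W_h^\ell$ is the product of its value and output weights. We denote its centered logits by $A_h^\ell$.

\section{Main theoretical results}\label{theory}

We begin with one head and then pass to the whole network. The argument is outlined in Section~\ref{sketch} and given in full in Appendices~\ref{app-lemma} and~\ref{app-main}. For a bound $\alpha\ge0$ on the logits, set:
\begin{equation}\label{lambda}
\lambda:=\frac{e^{4\alpha}}{\sqrt n},\qquad\text{so that}\qquad 0<\lambda\le1\quad\text{whenever}\quad\alpha\le\tfrac18\log n .
\end{equation}

\begin{theorem}[Single-head, single-layer]\label{th-single}
If $\|A\|_2\le\alpha$ and $\|W_QW_K^\top\|_2\|W_V\|_2\le\beta$, then:
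\[
\boxed{\|\res(\SA_h(X))\|_2\le\frac{\lambda\,\beta}{\sqrt{nd_{qk}}}\,\|\res(X)\|_2^3}
\]
\end{theorem}

\begin{theorem}[Multi-head, multi-layer]\label{th-multi}
If $\|A_h^\ell\|_2\le\alpha$ and $\|W_{Q,h}^\ell (W_{K,h}^\ell)^\top\|_2\|W_h^\ell\|_2\le\beta$ for all $h$ and $\ell$, then:
\[
\boxed{\|\res(\SAN(X))\|_2\le\left(\frac{\lambda\,\beta H}{\sqrt{nd_{qk}}}\right)^{\frac{3^L-1}{2}}\|\res(X)\|_2^{3^L}}
\]
\end{theorem}

\citet{lapenna} state these two inequalities for $\|A\|_2\ll1$, with an unspecified $0<\lambda\le1$. Their statements follow by taking $\alpha=1/12$, which gives $\lambda<1.4/\sqrt n<1$ for every $n\ge2$. By \eqref{lambda}, they remain true when the norm of the logits grows up to $\frac18\log n$. For fixed $\alpha$, the coefficient in Theorem~\ref{th-single} equals $e^{4\alpha}\beta/(n\sqrt{d_{qk}})$, which is of order $1/n$.

\subsection{Proof Sketch}\label{sketch}

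\paragraph{Distance from uniform attention.} Both theorems rest on one estimate, valid for logits of any size.

\begin{lemma}\label{lem}
Let $A\in\R^{n\times n}$, $a=\|A\|_2$ and $P=\Sink(A)$. Then:
\[
\bigl\|P-\tfrac1n\one\one^\top\bigr\|_2=\|UP\|_2\le\frac{e^{3a}(e^a-1)}{n}\le\frac{e^{4a}}{n}\,\|A\|_2 .
\]
\end{lemma}

\paragraph{Proof details.} We leave the scaling vectors in \eqref{scaling} as they are, and write:
\[
P=uv^\top+D_uED_v,\qquad E_{ij}:=e^{A_{ij}}-1 .
\]
The exponential series gives $\|E\|_2\le e^a-1$, and the row and column sums give $u_iv_j\le e^{3a}/n$. The rank-one term $uv^\top$ never has to be compared with $\frac1n\one\one^\top$. Indeed, $UP$ annihilates constant vectors, so a test vector can be shifted by a constant until $uv^\top$ annihilates it. For this reason a crude upper bound on $u_iv_j$ suffices, and no expansion of the Sinkhorn operator is needed.

The residual of the output of a head is $UP\,\res(X)W_V$. By \eqref{centered}, $A$ is quadratic in $\res(X)$, so Lemma~\ref{lem} gives the cubic bound.

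\section{An exactly solvable example}\label{example}

We test the bounds on a head that can be computed by hand, a special case of the diagonal model of \citet{li}. Take $d=d_{qk}=d_v=n$, identity weights, zero biases, $\beta=1$, and $X=sU$ with $s>0$. Then $S=A=aU$ with $a=s^2/\sqrt n$, and:
\[
P=\frac{(e^a-1)I+\one\one^\top}{e^a+n-1},\qquad
\|\res(\SA_h(X))\|_2=\frac{e^a-1}{e^a+n-1}\,s .
\]
The smallest $\lambda$ for which the inequality of Theorem~\ref{th-single} holds on this input is therefore:
\[
\lambda_*(a)=\frac{\sqrt n\,(e^a-1)}{a\,(e^a+n-1)} .
\]
As $a\to0$, we have $\lambda_*(a)\to1/\sqrt n$. Thus \eqref{lambda} is optimal up to the factor $e^{4\alpha}$, which tends to one as $\alpha\to0$. On the other hand, $\lambda_*(\log n)\ge\sqrt n/(3\log n)$, which exceeds one for large $n$. A bound with $\lambda\le1$ therefore needs a hypothesis on the logits, and the largest admissible $\alpha$ has order $\log n$.

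\section{Limitations}

\begin{enumerate}[leftmargin=*]
\item \textbf{Scope.} Like the original statement, Theorem~\ref{th-multi} concerns pure self-attention, and it forces collapse only when $\lambda\beta H\|\res(X)\|_2^2<\sqrt{nd_{qk}}$. It does not explain the advantage of Sinkhorn over softmax that \citet{lapenna} observe in trained Transformers.
\item \textbf{Constants.} We have not optimized the numbers $4$ and $1/8$ in \eqref{lambda}.
\end{enumerate}

\section{Conclusion}

The rank decay bound for Sinkhorn attention follows directly from the form $u_ie^{A_{ij}}v_j$ of the attention weights. Once the rank-one part of this matrix is removed, what remains is a product of three factors that are easy to bound. This replaces the linearization by an exact inequality and determines how the bound depends on the sequence length.

\begin{thebibliography}{99}

\bibitem[Dong et~al.(2021)]{dong}
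Y.~Dong, J.-B. Cordonnier, and A.~Loukas.
Attention is not all you need: pure attention loses rank doubly exponentially with depth.
In \emph{International Conference on Machine Learning}, PMLR 139, 2021.

\bibitem[Duan et~al.(2026)]{duan}
D.~Duan, H.~Lyu, and W.~Powell.
Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges.
arXiv:2604.23461, 2026.

\bibitem[El~Karoui(2010)]{elkaroui}
N.~El~Karoui.
The spectrum of kernel random matrices.
\emph{Annals of Statistics}, 38(1):1--50, 2010.

\bibitem[Holley and Stroock(1987)]{holley}
R.~Holley and D.~Stroock.
Logarithmic Sobolev inequalities and stochastic Ising models.
\emph{Journal of Statistical Physics}, 46:1159--1194, 1987.

\bibitem[Landa(2022)]{landa}
B.~Landa.
Scaling positive random matrices: concentration and asymptotic convergence.
\emph{Electronic Communications in Probability}, 27, 2022.

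\bibitem[Lapenna et~al.(2026)]{lapenna}
M.~Lapenna, R.~Fioresi, and B.~Gharesifard.
Sinkhorn doubly stochastic attention rank decay analysis.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2604.07925.

\bibitem[Li and Yao(2026)]{li}
M.~Li and J.~Yao.
Spectral degeneration of self-attention under isotropic score geometry.
arXiv:2611.02778, 2026.

\bibitem[Liu(2026)]{liu}
Y.~Liu.
The homogeneity trap: spectral collapse in doubly-stochastic deep networks.
arXiv:2601.02080, 2026.

\bibitem[Pethick(2026)]{pethick}
T.~Pethick.
How to build and train your recurrent-depth model: a fixed-point perspective.
arXiv:2611.31513, 2026.

\bibitem[Sander et~al.(2022)]{sander}
M.~E. Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e.
Sinkformers: Transformers with doubly stochastic attention.
In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 151:3515--3530, 2022.

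\bibitem[Schur(1911)]{schur}
I.~Schur.
Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 140:1--28, 1911.

\bibitem[Sinkhorn(1964)]{sinkhorn}
R.~Sinkhorn.
A relationship between arbitrary positive matrices and doubly stochastic matrices.
\emph{Annals of Mathematical Statistics}, 35(2):876--879, 1964.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin.
Attention is all you need.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\appendix

\section{Distance of Sinkhorn attention from uniform attention}\label{app-lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
Since $\one^\top P=\one^\top$, we have $UP=P-\frac1n\one\one^\top$. By \eqref{scaling}, $P=uv^\top+D_uED_v$ with $u,v$ positive and $E_{ij}=e^{A_{ij}}-1$. Let $u_{\max}$ and $v_{\max}$ be the largest entries of $u$ and $v$.

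\medskip\noindent\textit{Step 1: the matrix $E$.}
The entrywise power $A^{\circ k}$ is the submatrix of the Kronecker power $A^{\otimes k}$ on the rows $(i,\dots,i)$ and the columns $(j,\dots,j)$. Hence $\|A^{\circ k}\|_2\le\|A^{\otimes k}\|_2=a^k$, and:
\begin{equation}\label{step1}
\|E\|_2=\Bigl\|\sum_{k\ge1}\frac{A^{\circ k}}{k!}\Bigr\|_2\le e^a-1 .
\end{equation}

\medskip\noindent\textit{Step 2: the scaling vectors.}
Every entry of $A$ lies in $[-a,a]$. The column sums of $P$ give $1/v_j=\sum_i u_ie^{A_{ij}}$, so any two entries of $v$ are within a factor $e^{2a}$ of each other. For a row $i$ with $u_i=u_{\max}$, the row sum then gives:
\begin{equation}\label{step2}
1=u_{\max}\sum_j e^{A_{ij}}v_j\ge n\,e^{-3a}\,u_{\max}v_{\max}.
\end{equation}

\medskip\noindent\textit{Step 3: removing the rank-one term.}
Write any $z\in\R^n$ as $z=w+t\one$ with $t=v^\top z/v^\top\one$, so that $v^\top w=0$. As $UP\one=U\one=0$, we get:
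\[
UPz=UPw=UD_uED_vw .
\]
Moreover, $v^\top w=0$ implies $\sum_jv_jz_j^2=\sum_jv_jw_j^2+t^2\sum_jv_j$, and so:
\begin{equation}\label{step3}
\|D_vw\|_2^2\le v_{\max}\sum_jv_jw_j^2\le v_{\max}\sum_jv_jz_j^2\le v_{\max}^2\|z\|_2^2 .
\end{equation}

Together, \eqref{step1}, \eqref{step2} and \eqref{step3} yield:
\[
\|UPz\|_2\le u_{\max}\,\|E\|_2\,v_{\max}\,\|z\|_2\le\frac{e^{3a}(e^a-1)}{n}\,\|z\|_2 .
\]
The last inequality of the lemma follows from $e^a-1\le ae^a$.
\end{proof}

Each step is a familiar device. The inequality for entrywise products in Step 1 is due to \citet{schur}, and expansions in entrywise powers are standard for kernel matrices \citep{elkaroui}. Bounds like that of Step 2 are well known in matrix scaling, see for instance \citet{landa}. Step 3 compares two variances by choosing the centering constant, as in the perturbation argument of \citet{holley}.

\section{Proofs of the main theoretical results}\label{app-main}

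\begin{proof}[Proof of Theorem~\ref{th-single}]
Let $P=\Sink(S)=\Sink(A)$. From $UP\one=0$ we get $UP=UPU$. Since $U$ also removes the bias:
\[
\res(\SA_h(X))=UPXW_V=UP\,\res(X)\,W_V .
\]
Lemma~\ref{lem} and \eqref{centered} now give:
\[
\|\res(\SA_h(X))\|_2\le\frac{e^{4\alpha}}{n}\,\|A\|_2\,\|\res(X)\|_2\,\|W_V\|_2
\le\frac{e^{4\alpha}\beta}{n\sqrt{d_{qk}}}\,\|\res(X)\|_2^3 .
\]
By \eqref{lambda}, this is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-multi}]
Set $r_\ell=\|\res(X^\ell)\|_2$ and $c=\lambda\beta H/\sqrt{nd_{qk}}$. The residual is linear and removes the bias in \eqref{network}. Applying Theorem~\ref{th-single} to each of the $H$ summands, with $W_h^\ell$ in place of $W_V$, gives $r_\ell\le c\,r_{\ell-1}^3$. By induction:
\[
r_L\le c^{1+3+\dots+3^{L-1}}\,r_0^{3^L}=c^{\frac{3^L-1}{2}}\,r_0^{3^L}.\qedhere
\]
\end{proof}

\begin{observation}[Finitely many iterations]
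Both theorems remain true if the Sinkhorn algorithm is stopped at any row normalization that follows a column normalization. In that case the last two iterates have entries $u_i'e^{A_{ij}}v_j$ and $u_ie^{A_{ij}}v_j$, with the same $v$. The first has unit column sums and the second, $P$, has unit row sums. Step 2 goes through with $u'$ in the column equation, and the rest of the proof of the bounds on $\|UP\|_2$ and on the residuals uses only the row sums.
\end{observation}

\end{document}
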